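# A Telescoping Proof of the Competitive Ratio of Virtual+

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual+ is a single-threshold algorithm for the $k$-secretary problem, proposed by Mladenovic et al. (2022) for choosing which items of a data stream to attack. Their main theorem bounds its competitive ratio by the maximum of an explicit concave function. Existing derivations of this function go through nested sums and integrals, or through a labeled Poisson process on a padded instance. We derive it from a one-line recurrence. The recurrence makes the selection probability telescope, giving the exact ratio for every stream length, and the same recurrence proves concavity. We recover the theorem, with equality, for every $k\ge2$. We also correct the accompanying comparison with Single-Ref, which fails at $k=4$.

## 1 Introduction

An attacker who may corrupt only $k$ of $n$ streamed inputs must commit to each choice before seeing the rest of the stream. When the inputs arrive in random order and reveal their values, this is the $k$-secretary problem (Dynkin, 1963; Kleinberg, 2005). For this setting, Mladenovic et al. (2022) modified the Virtual algorithm of Babaioff et al. (2007) into Virtual+. After a sampling phase, it accepts every item that ranks in the top $k$ so far, until the budget is spent.

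The rule is short, but its analysis meets two obstacles.

1. **Summing over time.** An optimal item is accepted only if some budget remains when it arrives. Earlier proofs work out the distribution of the selections that precede it, and then evaluate a multiple sum or integral.
2. **Optimizing the threshold.** The resulting formula has $k+1$ terms, and its concavity is not apparent.

**Main Contributions.** We remove both obstacles by giving a weight to each level of the budget.

- We prove Theorem 1 of Mladenovic et al. (2022), including concavity and the numerical bounds, from one recurrence for these weights (§B).
- We obtain the exact competitive ratio for every finite $n$ and every threshold, in terms of the final number of selections alone.
- We show that Single-Ref (Albers & Ladewig, 2019) has a better ratio than Virtual+ at $k=4$ (§C).

## 2 Background and Preliminaries

**$k$-Secretary Problem.** There are $n$ items with fixed nonnegative values, and they arrive in uniformly random order. As usual, values are distinct, or ties are broken by an order fixed in advance. An online algorithm irrevocably selects a set $S_{\mathcal A}$ of at most $k$ items. Let $S^*$ be the set of the $k$ best items, and let $\mathbb V(S)$ be the total value of $S$. The competitive ratio is the infimum of $\mathbb E[\mathbb V(S_{\mathcal A})]/\mathbb V(S^*)$ over all values with $\mathbb V(S^*)>0$.

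**Candidates.** For $j>k$, call the $j$-th arrival a *candidate* if it is one of the $k$ best among the first $j$ arrivals. Let $X_j$ be the indicator of this event. We use a classical property of relative ranks (Rényi, 1962).

**Fact 1.** *We have $\mathbb P(X_j=1)=k/j$. The vector $(X_{k+1},\dots,X_j)$ is independent of the item in position $j+1$, and also of $X_{j+1}$. In particular, the $X_j$ are mutually independent.*

*Proof.* Condition on the items in positions $j+1,\dots,n$, which also determines $X_{j+1}$. The relative order of the first $j$ items remains uniform, and it determines $X_{k+1},\dots,X_j$. In that order, the last item has each of the $j$ ranks with equal probability. ∎

## 3 Virtual+ and Its Competitive Ratio

> **Algorithm 1: Virtual+** (Mladenovic et al., 2022)
>
> **Input:** a threshold $t$ with $k\le t\le n$.
>
> **Sampling phase:** reject the first $t$ arrivals.
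>
> **Selection phase:** accept each candidate that arrives while $|S_{\mathcal A}|<k$.

The original pseudocode recognizes candidates with a reference list, which holds the $k$ best items seen for as long as budget remains. Its budget test is printed as $|S_{\mathcal A}|\le k$. Feasibility requires the strict inequality, and the original proof for general $k$ uses it too.

**Competitive ratio of Virtual+.** Write $C_k(n,t)$ for the competitive ratio of Algorithm 1, and let
$$C_k:=\sup_{0<\alpha<1}\ \liminf_{n\to\infty}\,C_k(n,\lfloor\alpha n\rfloor).$$

**Theorem 1.** *Fix $k\ge2$, and define*
$$f(\alpha):=\alpha^k\sum_{m=0}^{k-1}a_m\ln^m(\alpha)-\alpha a_0,\qquad a_m:=\Big(\frac{k^k}{(k-1)^{k-m}}-k^m\Big)\frac{(-1)^{m+1}}{m!},$$
*with $f(0):=0$. Then $f$ is strictly concave on $[0,1]$, and $C_k(n,t)\to f(\alpha)$ whenever $n\to\infty$ and $t/n\to\alpha\in(0,1)$. Consequently,*
$$C_k=\max_{\alpha\in[0,1]}f(\alpha).$$
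*In particular, $C_2>0.4273$, $C_3>0.4575$ and $C_4>0.4769$.*

The proof uses the weights
$$w_m:=\Big(\frac{k}{k-1}\Big)^{k-m}-1\quad(0\le m\le k),\qquad w_m:=0\quad(m>k).$$
For $m<k$ we have $w_{m+1}+1=(1-\frac1k)(w_m+1)$. Hence, for every $m\ge0$,
$$k\,(w_m-w_{m+1})=w_m+\mathbf 1\{m<k\}.\tag{1}$$
If $m$ items have been selected by time $j$, assign the potential $j\,w_m$. Equation (1) says that this potential drops by exactly one, in expectation, at each step that begins with budget left. Its total drop therefore counts the opportunities to accept an optimal item. We illustrate this for $k=2$ in §A and give the complete proof in §B.

**Connection to Prior Work.** Mladenovic et al. (2022) prove $C_k\ge\max f$. They show by a swapping argument that Virtual+ is monotone, so that a lemma of Albers & Ladewig (2019) applies. They then sum over all tuples of selection times, bound the nested sums by iterated integrals, and integrate once more over the arrival time. Concavity comes from separate identities among the $a_m$. We keep only their starting point, Eq. (2) below.

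The closest later work, and the simplest earlier derivation of $f$ that we know, is Proposition 1 of Bérczi et al. (2025). Their Greedy-Improving algorithm on a uniform matroid is Virtual+ with a binomial sample size, and their function $c(k,\alpha)$ equals $f(\alpha)$. Building on Huang et al. (2024), they pass to continuous time, pad the instance with dummy elements, and show that candidates form a Poisson process in logarithmic time. They then label the candidates, describe success by a language of label words, and evaluate a double series.

The Poisson form of $f$, and its exactness for each optimal item in that model, are thus already known. What is new here, to our knowledge, is the use of (1). It replaces the change of model, the padding, the point process, the labels and the series by one telescoping sum. It also treats the deterministic threshold directly and yields concavity, neither of which is part of that proposition.

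**Comparison with Single-Ref.** The original theorem adds that its three numerical bounds outperform those of Albers & Ladewig (2019). The ratios of Single-Ref for $k=2,3,4$ are approximately $0.412$, $0.445$ and $0.479$. Theorem 1 therefore confirms the comparison for $k=2,3$. For $k=4$ the comparison is false, as we prove directly in §C.

## 4 Conclusion

Up to the factors $-(-k)^m/m!$, the coefficients $a_m$ are the weights of a potential that measures how long the budget of Virtual+ lasts. The recurrence for these weights gives both the competitive ratio and its concavity. It would be interesting to find such weights for algorithms with several thresholds.

## A Illustration for $k=2$

This example is not needed for §B. Here $(w_0,w_1,w_2)=(3,1,0)$. For $j\ge t$, let $x_j$ and $y_j$ be the probabilities of having made zero and one selection by time $j$. Fact 1 gives
$$(j+1)x_{j+1}=(j-1)x_j,\qquad (j+1)y_{j+1}=(j-1)y_j+2x_j .$$
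Adding three times the first equation to the second, we get
$$x_j+y_j=j\,(3x_j+y_j)-(j+1)(3x_{j+1}+y_{j+1}).$$
The left side is the probability that budget remains after time $j$. Its sum over $t\le j<n$ is therefore $3t-n(3x_n+y_n)$, and we never had to solve for the intermediate $x_j$ and $y_j$.

## B Competitive Ratio for General $k$

*Proof of Theorem 1.* Let $N_j:=X_{t+1}+\dots+X_j$, with $N_t=0$. Budget remains after time $j$ exactly when $N_j<k$.

**Telescoping.** An item $i\in S^*$ is a candidate wherever it arrives in the selection phase. It occupies position $j+1$ with probability $1/n$, independently of $N_j$ by Fact 1. Hence
$$\mathbb P(i\in S_{\mathcal A})=\frac1n\sum_{j=t}^{n-1}\mathbb P(N_j<k).\tag{2}$$
The right side is the same for every $i\in S^*$, so it is a lower bound on $\mathbb E[\mathbb V(S_{\mathcal A})]/\mathbb V(S^*)$. Letting the values outside $S^*$ tend to zero shows that it equals $C_k(n,t)$.

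Given $N_j$, the count increases by one at the next step with probability $k/(j+1)$. So by (1),
$$
\begin{aligned}
(j+1)\,\mathbb E[w_{N_{j+1}}]&=(j+1)\,\mathbb E[w_{N_j}]-k\,\mathbb E[w_{N_j}-w_{N_j+1}]\\
&=j\,\mathbb E[w_{N_j}]-\mathbb P(N_j<k).
\end{aligned}
$$
Thus the sum in (2) telescopes:
$$\boxed{\,C_k(n,t)=\frac tn\,w_0-\mathbb E[w_{N_n}].\,}\tag{3}$$

**The limit.** Let $t/n\to\alpha\in(0,1)$. Poisson's limit theorem states that a sum of independent indicators converges in law to $\mathrm{Poisson}(\lambda)$ if their largest mean tends to $0$ and their total mean tends to $\lambda$. For $N_n$, the largest mean is below $k/t$, and the total is $\sum_{j=t+1}^n k/j\to-k\ln\alpha$. Hence
$$\mathbb P(N_n=m)\to q_m(\alpha):=\alpha^k\,\frac{(-k\ln\alpha)^m}{m!}.$$
Only the weights with $m<k$ are nonzero, so (3) converges to
$$\alpha w_0-\sum_{m=0}^{k-1}w_m\,q_m(\alpha)=f(\alpha).\tag{4}$$
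This equality holds term by term, because $a_m=-w_m(-k)^m/m!$.

**Concavity.** On $(0,1)$ we have $\alpha q_m'=k(q_m-q_{m-1})$, where $q_{-1}:=0$. Put $Q:=q_0+\dots+q_{k-1}$, so that $\alpha Q'=k\,q_{k-1}>0$. Differentiating (4), and using $w_k=0$ and then (1), gives
$$\alpha f'=\alpha w_0-\sum_{m=0}^{k-1}k\,(w_m-w_{m+1})\,q_m=f-Q.\tag{5}$$
Differentiating again gives $\alpha f''=-Q'<0$. Since $f$ is continuous on $[0,1]$, it is strictly concave there. As $f(0)=f(1)=0$, its unique maximizer $\alpha_k$ lies in $(0,1)$, and so $C_k=f(\alpha_k)=\max f$.

**Numerical values.** Take $\alpha=e^{-0.95}$, so that $0.386741<\alpha<0.386742$ and $q_m=\alpha^k(0.95k)^m/m!$. Equation (4) gives the exact expressions below. The last column uses the lower bound on $\alpha$ in the positive term and the upper bound in the negative term.

| $k$ | $w_0,\dots,w_{k-1}$ | $f(\alpha)$ | exceeds |
|---|---|---|---|
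| 2 | $3,\ 1$ | $3\alpha-4.9\,\alpha^2$ | $0.4273$ |
| 3 | $\frac{19}{8},\ \frac54,\ \frac12$ | $2.375\,\alpha-7.968125\,\alpha^3$ | $0.4575$ |
| 4 | $\frac{175}{81},\ \frac{37}{27},\ \frac79,\ \frac13$ | $(175\,\alpha-1298.584\,\alpha^4)/81$ | $0.4769$ |

This completes the proof. ∎

## C Comparison with Single-Ref for $k=4$

This section justifies the correction in §3. It plays no part in the proof of Theorem 1.

**Upper bound for Virtual+.** By (5), $C_k=Q(\alpha_k)$. For $k=4$ and $\alpha=e^{-0.945}$, direct evaluation gives $f(\alpha)=0.47691\ldots$ and $Q(\alpha)=0.47758\ldots$. Then (5) gives $f'(\alpha)<0$, so $\alpha_4<\alpha$. Since $Q$ is increasing, $C_4<0.4776$.

**Lower bound for Single-Ref.** With reference rank $2$, Single-Ref samples the first $\lfloor cn\rfloor$ items. It then accepts the first four items that beat the second-best sampled item. Let $M$ be the number of unsampled items that beat this reference.

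We have $M=m$ exactly when the sample contains the $(m+2)$-th best item and exactly one of the best $m+1$ items. The probability of this event tends to $(m+1)c^2(1-c)^m$. Given the event, each of the best $m+1$ items is accepted with probability $\min(m,4)/(m+1)$, by symmetry. By Fatou's lemma, the $i$-th best item is therefore accepted with probability at least $r_i-o(1)$, where
$$r_i:=c^2\sum_{m\ge i-1}\min(m,4)\,(1-c)^m.$$
For $c=0.3$,
$$(r_1,r_2,r_3,r_4)=(0.53193,\ 0.53193,\ 0.46893,\ 0.38073).$$
Both the $r_i$ and the item values are nonincreasing in $i$. By Chebyshev's sum inequality, the asymptotic competitive ratio of Single-Ref is at least
$$\tfrac14(r_1+r_2+r_3+r_4)=0.47838>C_4 .$$

## D Related Work

**Records and hiring.** Accepting every candidate, with no sample and no budget, is the strategy of hiring above the $k$-th best. It was studied by Archibald & Martínez (2009) and Helmi et al. (2012). Computing an expected duration from a potential with constant drift, as we do in (3), is a standard technique for Markov chains.

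**Matroid secretary.** The continuous-time tools of Huang et al. (2024) and Bérczi et al. (2025), which Ortiz-Angel & Soto (2026) also use, handle constraints well beyond a single budget, such as laminar matroids. Our simplification concerns the single-budget case only.
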